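# Set theoretic adaptive filtering beyond the hyperplane condition: $c$ stored vectors give strong convergence in codimension $c$

Claude

*Autonomous unpublished manuscript*

**Abstract** The Adaptive Projected Subgradient Method (APSM) converges strongly when the common solution set has an interior point relative to a hyperplane. This paper replaces the hyperplane by an unknown linear variety of any finite codimension $c\ge1$. For nonnegative continuous convex losses and a nonexpansive mapping in a real Hilbert space, we construct a method that stores only $c$ vectors, the estimate included, and $c+1$ scalars. Its estimates converge strongly to a fixed point of the mapping, and its losses are square summable whenever the subgradients are bounded. No recurrence or excitation of the data is assumed. A variant does not need to know $c$ and keeps its memory bounded on each such problem. If $c$ is smaller than the dimension of the space, no deterministic coordinate-free method with fewer than $c$ stored vectors guarantees both convergence and vanishing losses. In this sense the hyperplane condition is the first case of an exact relation between memory and codimension.

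**Key words** Asymptotic Minimization, Adaptive Filtering, Nonexpansive Mapping, Finite Codimension, Limited Memory.

## 1. Introduction

A set theoretic adaptive filter receives a convex loss $\Theta_n\ge0$ at each instant $n$, updates its estimate $u_n$, and discards the loss. Prior knowledge is expressed by the fixed point set of a mapping $T$. Two things are wanted: the losses $\Theta_n(u_n)$ should vanish, and the estimates should settle at a fixed point of $T$. For the APSM [1, 2], the first property essentially needs only a nonempty common solution set $\Omega$. The second is proved under the further condition that $\Omega$ has an interior point relative to a hyperplane [2, Theorem 7.2].

This condition remains in later versions of the theory, including those for time-varying constraints [3, Theorem 18.12] and for perturbed iterations [4, Theorem 2(c)]. It marks the limit of arguments based on Fejér monotonicity, since an asymptotically regular Fejér monotone sequence can circle forever in codimension two [5, Example 2.10]. Retaining every past half-space, as in the shrinking projection method [6], restores convergence, but the memory then grows without bound. Can a filter of fixed size go beyond codimension one, and how large must it be?

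Our main result, Theorem 7, gives a strongly convergent method with $c$ stored vectors for codimension $c\ge1$, in any real Hilbert space. The linear variety is not known to the method, and the subgradients need not lie in a finite dimensional subspace. To our knowledge, this is the first guarantee of this kind with fixed memory in infinite dimensions for $c\ge2$. Theorem 8 shows that the number $c$ is optimal among deterministic coordinate-free methods when $c<\dim\mathcal H$.

The method rests on the following observation. The progress of a projection step toward a point $x$ is an affine function $f_n(x)$. If $\sum_n|f_n(x)|$ is finite at a strong cluster point $x$, the whole sequence converges. We enforce this by keeping a fixed-size summary of the sum. The parts that the summary discards are used for a proximal correction, which handles the last of the $c$ directions without storing it.

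Several ideas are borrowed. Discarding equal amounts in orthogonal directions comes from Frequent Directions [7], which summarizes sums of squares. Deterministic summaries of sums of absolute values appear in [8, 9]; they are more accurate than ours, but their size grows with the length of the stream. The overshoot in Lemma 4 was suggested by line chasing [10]. We also use quasi-Fejér estimates [11] and the bound on the motion of Steiner points from nested convex body chasing [12]. Memory lower bounds for convex optimization in a different model, which counts bits and oracle calls, are given in [13].

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. We write $B[x,\rho]$ for a closed ball, and $P_C$ and $d(\cdot,C)$ for the projection onto and the distance to a nonempty closed convex set $C$. A sequence $(x_n)$ has *finite length* if $\sum_n\|x_{n+1}-x_n\|<\infty$.

Throughout, $T:\mathcal H\to\mathcal H$ is nonexpansive, the functions $\Theta_n:\mathcal H\to[0,\infty)$, $n\ge0$, are continuous and convex, and $\Theta_n'$ is a given selection of $\partial\Theta_n$. For an index $N_0$, which is not known to the method, put
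$$\Omega:=\{u\in\operatorname{Fix}(T):\Theta_n(u)=0,\ \forall n\ge N_0\}.$$

### 2.1 Codimension and stored vectors

**[Definition 1]** We write $\operatorname{codim}\Omega\le c$ if there exist $z\in\mathcal H$, $\rho>0$, and a closed subspace $L$ with $\dim L^\perp\le c$ such that
$$D:=z+(L\cap B[0,\rho])\subset\Omega.\tag{1}$$

The hyperplane condition of [1–4] is $\operatorname{codim}\Omega\le1$.

**[Definition 2]** Let $m\ge1$. An *$m$-vector method* carries $m$ vectors of $\mathcal H$ from one instant to the next, starting from fixed initial vectors. The estimate $u_n$ is a linear combination of the vectors held on entering instant $n$, chosen before that instant.

During instant $n$ the method performs finitely many operations on the vectors available to it: linear combinations, inner products, and evaluations of $\Theta_n$, $\Theta_n'$ and $T$. It then retains $m$ vectors. All coefficients and decisions are arbitrary deterministic functions of the scalars obtained so far.

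This is what we mean by a deterministic coordinate-free method. Scalars and temporary vectors are not counted. The APSM is a 1-vector method.

### 2.2 Steiner points

**[Fact 3]** [12, Section 2] Let $A$ be a nonempty compact convex subset of a $d$-dimensional Euclidean space, with support function $h_A$. Its Steiner point
$$\operatorname{st}(A):=d\int h_A(\theta)\,\theta\,d\theta,$$
where $d\theta$ is the uniform probability on the unit sphere, belongs to $A$. Moreover, $\operatorname{st}(SA)=S\operatorname{st}(A)$ for orthogonal $S$. If $A\subset A'$, then
$$\|\operatorname{st}(A')-\operatorname{st}(A)\|\le d\int(h_{A'}-h_A)\,d\theta.$$
Hence the Steiner points of a bounded increasing sequence of such sets form a sequence of finite length. $\square$

### 2.3 Compression of a stream

For a list $W=(w_1,\dots,w_k)$, $k\ge0$, in a real vector space, and a seminorm $p$, put
$$\Upsilon_p(W):=\sum_{j=1}^k3^{-j}p(w_j),\qquad \Lambda_p(W):=\sum_{j=1}^k3^{j-1}p(w_j).$$
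The next lemma absorbs one vector into the list and releases a prescribed combination.

**[Lemma 4]** Let $w_0$ be a further vector, let $\gamma\in\mathbb R^{k+1}$ satisfy $\|\gamma\|_\infty=1$, and put $e:=\sum_{j=0}^k\gamma_jw_j$. There is a list $W^+$ of $k$ linear combinations of $w_0,\dots,w_k$, with coefficients depending only on $\gamma$, such that for every seminorm $p$,
$$\Upsilon_p(W^+)+3^{-k}p(e)\le\Upsilon_p(W)+p(w_0),\tag{2}$$
$$\Lambda_p(W^+)+3^{k}p(e)\ge\Lambda_p(W)+p(w_0).\tag{3}$$

**Proof.** After changing signs of the $w_j$, assume that all $\gamma_j\ge0$. Let $\mu_j:=\max_{i\le j}\gamma_i$. For $j\ge1$ put $(\alpha_j,\beta_j):=(\gamma_j,\mu_{j-1})/\mu_j$, or $(1,1)$ if $\mu_j=0$. Both numbers lie in $[0,1]$, and at least one equals 1. Define
$$x_0:=w_0,\qquad x_j:=\alpha_jw_j+\beta_jx_{j-1},\qquad w_j^+:=(1-\alpha_j)w_j-2x_{j-1}.$$
By induction $\mu_jx_j=\sum_{i\le j}\gamma_iw_i$, so $x_k=e$. The triangle inequality gives
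$$p(w_j^+)+p(x_j)\le p(w_j)+3p(x_{j-1}).$$
Multiplying by $3^{-j}$ and summing proves (2).

We next show that
$$p(w_j^+)+3p(x_j)\ge p(w_j)+p(x_{j-1}).\tag{4}$$
If $\alpha_j=1$, then $p(w_j^+)=2p(x_{j-1})$ and $p(x_j)\ge p(w_j)-p(x_{j-1})$, which gives (4). If $\beta_j=1$, then $w_j^+=(1+\alpha_j)w_j-2x_j$, so
$$p(w_j^+)+2p(x_j)\ge(1+\alpha_j)p(w_j).$$
Adding $p(x_j)\ge p(x_{j-1})-\alpha_jp(w_j)$ again gives (4). Multiplying (4) by $3^{j-1}$ and summing proves (3). $\square$

**[Proposition 5]** Let $\mathcal X$ be a real Hilbert space, $m\ge1$, and $K:=(m+1)3^{m-1}$. There is a rule that processes inputs $f_0,f_1,\ldots\in\mathcal X$ while holding a *bank* $(w_{1,n},\dots,w_{m-1,n})$, initially zero. At step $n$ it produces the next bank and *discards* $e_{0,n},\dots,e_{m,n}$. All these are linear combinations of $f_n$ and the current bank, with coefficients determined by their Gram matrix, and the following hold.

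1. The vectors $e_{1,n},\dots,e_{m,n}$ are orthogonal and have a common norm $\tau_n\ge0$. Also $\|e_{0,n}\|\le K^2\tau_n$.
2. For every $n$ and every seminorm $p$ on $\mathcal X$,
$$\frac1K\sum_{l<n}p(f_l)\le\sum_{j}p(w_{j,n})+\sum_{l<n}\sum_{i=0}^mp(e_{i,l})\le K\sum_{l<n}p(f_l).\tag{5}$$

**Proof.** Put $k:=m-1$. We describe one step, with input $f$ and bank $W$. Let
$$\sigma(W):=\min_{\|\gamma\|_\infty=1}\Big\|\gamma_0f+\sum_{j=1}^k\gamma_jw_j\Big\|.\tag{6}$$
If $F$ is an $m$-dimensional subspace containing $f$ and $W$, then
$$\sigma(W)=\min_{h\in F,\ \|h\|=1}\Big(|\langle f,h\rangle|+\sum_j|\langle w_j,h\rangle|\Big).\tag{7}$$
Indeed, both sides vanish if the $m$ vectors are dependent. Otherwise they define an isomorphism $A:(\mathbb R^m,\|\cdot\|_\infty)\to F$, and the two sides are $1/\|A^{-1}\|$ and $1/\|(A^*)^{-1}\|$. In that case every vector of $F$ of norm at most $\sigma(W)$ equals $A\gamma$ for some $\|\gamma\|_\infty\le1$.

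Put $\tau:=\sigma(W)/(m3^k)$. If $\tau=0$, apply Lemma 4 with $w_0=f$ and a minimizer of (6), and let all discards be zero.

If $\tau>0$, choose an orthonormal basis $h_1,\dots,h_m$ of $F:=\operatorname{span}(f,W)$, and set $e_i:=\tau h_i$ and $W^{(0)}:=W$. For $i=1,\dots,m$, write
$$e_i=\gamma_0f+\sum_j\gamma_jw_j^{(i-1)},\qquad\|\gamma\|_\infty\le1,$$
and obtain $W^{(i)}$ from Lemma 4 with $w_0=\gamma_0f$ and coefficients $(1,\gamma_1,\dots,\gamma_k)$.

These representations exist. Suppose that $i<m$ passes have been made. For $p=|\langle\cdot,h\rangle|$ with $h\in F$ a unit vector, (3) and (7) give
$$3^k\Big(p(f)+\sum_jp(w_j^{(i)})\Big)\ge p(f)+\Lambda_p(W)-3^ki\tau\ge3^k(m-i)\tau.$$
Thus $\sigma(W^{(i)})\ge\tau$, as the next pass requires.

Finally, apply Lemma 4 to $W^{(m)}$ with $w_0=f$ and a minimizer of (6) for $W^{(m)}$. This gives the new bank $W^+$ and a discard $e_0$ of norm $\sigma(W^{(m)})$. By (2), for every seminorm $p$,
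$$\sum_jp(w_j^{(m)})\le3^k\big(\Upsilon_p(W)+mp(f)\big)\le m3^k\Big(p(f)+\sum_jp(w_j)\Big).$$
Hence (7) gives $\|e_0\|\le(1+m3^k)\sigma(W)\le K^2\tau$, which proves the first claim.

Adding (2), and separately (3), over the passes yields
$$\Upsilon_p(W^+)+3^{-k}\sum_ip(e_i)\le\Upsilon_p(W)+(m+1)p(f),$$
$$\Lambda_p(W^+)+3^k\sum_ip(e_i)\ge\Lambda_p(W)+p(f).$$
Summation over the steps proves (5). $\square$

## 3. An Adaptive Projected Subgradient Method with $m$ Stored Vectors

Let $\mathcal X$ be the Hilbert space of affine functions $f=\langle g,\cdot\rangle+\beta$ on $\mathcal H$, with $\|f\|^2:=\|g\|^2+\beta^2$. Write $\nabla f:=g$.

**[Algorithm 6]** Fix $m\ge1$, $u_0\in\mathcal H$, and an integer $R_0\ge\max\{1,\|u_0\|\}$. Let $K$ be as in Proposition 5. Time is divided into epochs with successive radii $R=R_0,R_0+1,\dots$. At the start of each epoch, the bank of $m-1$ elements of $\mathcal X$ is set to zero. At instant $n$ proceed as follows.

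1. Let $C_n$ be the set of all $x\in B[0,R]$ such that
$$\Theta_n(u_n)+\langle\Theta_n'(u_n),x-u_n\rangle\le0,\qquad\|x-T(u_n)\|\le\|x-u_n\|,\tag{8}$$
$$|w_{j,n}(x)|\le4R^2,\qquad j=1,\dots,m-1.\tag{9}$$
If $C_n=\emptyset$, set $u_{n+1}:=u_n$, end the epoch, and skip the remaining steps.
2. Put $v_n:=P_{C_n}(u_n)$ and define $f_n\in\mathcal X$ by
$$f_n(x):=\|x-u_n\|^2-\|x-v_n\|^2.$$
Feed $f_n/(4K)$ to the rule of Proposition 5, obtaining the new bank, the discards $e_{i,n}$, and $\tau_n$.
3. With $\phi_n(x):=\sum_{i=0}^m|e_{i,n}(x)|$, set
$$u_{n+1}:=\operatorname*{arg\,min}_{x\in B[0,R]}\big\{\|x-v_n\|^2+\phi_n(x)\big\}.$$
4. End the epoch if the sum of $\tau_l+\|v_l-u_l\|^2$ over its instants exceeds 1.

This is an $m$-vector method. To see this, let $M$ be the span of $u_n$, $\Theta_n'(u_n)$, $T(u_n)$ and the $\nabla w_{j,n}$. The projection $P_M$ maps $C_n$ and $B[0,R]$ into themselves, and it increases neither of the two objectives being minimized. Both minimizations, and the test for emptiness, therefore reduce to convex problems in at most $m+2$ variables, specified by inner products and known scalars.

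Only $u_n$ and the $m-1$ gradients in the bank are carried forward. The stored scalars are the $m-1$ constant terms, $R$, and the running sum in Step 4.

**[Theorem 7]** (*Convergence in finite codimension*) Let $(u_n)$ be generated by Algorithm 6.

1. (*Stability*) If $N_0=0$ and $z\in\Omega\cap B[0,R_0]$, then every $C_n$ is nonempty and
$$\|u_n-z\|^2+\frac12\sum_{l<n}\|v_l-u_l\|^2\le\|u_0-z\|^2,\qquad\forall n\ge0.$$
2. (*Strong convergence*) If $\operatorname{codim}\Omega\le m$, with $N_0$ and $R_0$ arbitrary, then $(u_n)$ converges strongly to a point $\hat u\in\operatorname{Fix}(T)$.
3. (*Asymptotic optimality*) If $\operatorname{codim}\Omega\le m$ and $(\Theta_n'(u_n))$ is bounded, then $\sum_n\Theta_n(u_n)^2<\infty$. If $(\Theta_n'(\hat u))$ is bounded as well, then $\Theta_n(\hat u)\to0$.
4. (*Unknown codimension*) Modify the algorithm by taking $m:=R$ in the epoch of radius $R$. If $\Omega$ has finite codimension, there are only finitely many epochs, so the memory stays bounded. The conclusion of Theorem 7.2 holds, and so do those of Theorem 7.3 under the same bounds on the subgradients.

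**Proof of Theorem 7.1.** We prove a more general estimate, which is also needed below. Let $D\subset\Omega$ be as in (1), for any closed subspace $L$. Call an epoch *good* if it starts at an instant $s\ge N_0$ and $D\subset B[0,R]$. Put
$$p_D(f):=\sup_{x\in D}|f(x)|=|f(z)|+\rho\|P_L\nabla f\|,\qquad\delta_l:=\sum_{i=0}^mp_D(e_{i,l}).$$

We show by induction that $D\subset C_n$ throughout a good epoch. Suppose that $D\subset C_l$ for $s\le l<n$. The projection inequality gives
$$f_l(x)\ge\|v_l-u_l\|^2,\qquad\forall x\in D.\tag{10}$$
Since $f_l$ is affine and nonnegative on $D$, and $D$ is symmetric about $z$, we have $p_D(f_l)\le2f_l(z)$. The upper bound in (5) therefore gives
$$\sum_jp_D(w_{j,n})+\sum_{s\le l<n}\delta_l\le\frac12\sum_{s\le l<n}f_l(z).\tag{11}$$
Strong convexity in Step 3 gives, for $x\in D$,
$$\|u_{l+1}-x\|^2+\phi_l(u_{l+1})\le\|v_l-x\|^2+\phi_l(x)\le\|u_l-x\|^2-f_l(x)+\delta_l.\tag{12}$$
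Take $x=z$, sum, and use (11) to obtain
$$\|u_n-z\|^2+\sum_{s\le l<n}\Big(\phi_l(u_{l+1})+\frac12f_l(z)\Big)\le\|u_s-z\|^2\le4R^2.\tag{13}$$
By (11) and (13), $p_D(w_{j,n})\le4R^2$, so the points of $D$ satisfy (9). They satisfy (8) by the subgradient inequality and the nonexpansivity of $T$. Thus $D\subset C_n$, completing the induction.

Estimates (11) and (13) also hold at the end of the epoch, before the bank is reset. Hence (13) can be added over consecutive good epochs. Under the assumptions of Theorem 7.1, all epochs are good for $D=\{z\}$, and the claim follows from (10) and (13). $\square$

**Proof of Theorem 7.2.** We show that $(u_n)$ converges and that, for some $n_1$,
$$C_n\neq\emptyset\quad\forall n\ge n_1,\qquad\sum_{n\ge n_1}\|v_n-u_n\|^2<\infty.\tag{14}$$

*Case A: there is a last epoch.* Let it start at $s$ and have radius $R$. Since it never ends, (14) holds and
$$\sum_{l\ge s}\sum_i\|e_{i,l}\|\le E:=K^2+m.$$
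The function $\phi_l$ is Lipschitz with constant $\sum_i\|e_{i,l}\|$, and Step 3 gives $\|u_{l+1}-v_l\|^2\le\phi_l(v_l)-\phi_l(u_{l+1})$. Therefore
$$\sum_{l\ge s}\|u_{l+1}-v_l\|\le E.\tag{15}$$
By the lower bound in (5), for every $n\ge s$ and every seminorm $p$,
$$\sum_{s\le l<n}p(f_l)\le4K^2\Big(\sum_jp(w_{j,n})+\sum_{s\le l<n}\sum_ip(e_{i,l})\Big).\tag{16}$$

We first use (16) to find a strong cluster point. Let $G_n:=\operatorname{span}_j\nabla w_{j,n}$. The seminorm $p(f)=d(\nabla f,G_n)$ vanishes on the bank, so
$$\sum_{s\le l<n}d(\nabla f_l,G_n)\le4K^2E.$$
Choose an orthonormal basis of each $G_n$, padded with zeros to length $m-1$. Along a subsequence, all these basis vectors converge weakly. Let $G$ be the span of their limits. Given $\xi\in\mathcal H$, put $\eta:=P_{G^\perp}\xi$. Along this subsequence $P_{G_n}\eta\to0$, and hence
$$\|\eta\|^2=\lim\langle\xi-P_{G_n}\xi,\eta\rangle\le\|\eta\|\liminf d(\xi,G_n).$$
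Fatou's lemma now gives $\sum_l\|P_{G^\perp}\nabla f_l\|<\infty$. Since $\nabla f_l=2(v_l-u_l)$, this and (15) show that $(P_{G^\perp}u_n)$ converges. The sequence $(P_Gu_n)$ is bounded and $\dim G<\infty$. Consequently $u_{n+1}\to\hat u$ along some subsequence, and $v_n\to\hat u$ along it by (15).

Next apply (16) with $p(f)=|f(v_n)|\le(R+1)\|f\|$. Since $v_n$ satisfies (9),
$$\sum_{s\le l<n}|f_l(v_n)|\le4K^2\big(4mR^2+(R+1)E\big).$$
Passing to the subsequence gives $\sum_{l\ge s}|f_l(\hat u)|<\infty$. Moreover,
$$\big|\|u_l-\hat u\|^2-\|u_{l+1}-\hat u\|^2\big|\le|f_l(\hat u)|+4R\|u_{l+1}-v_l\|.$$
The right side is summable, so $\|u_l-\hat u\|$ converges. Its limit is zero because $\hat u$ is a cluster point.

*Case B: there are infinitely many epochs.* Take $D$ as in (1), with $c:=\dim L^\perp\le m$. All epochs from some instant $n_1$ on are good. By (10), (11) and (13), the sequence $(u_n)$ is bounded, (14) holds, and
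$$\sum_{n\ge n_1}\big(\delta_n+\phi_n(u_{n+1})\big)<\infty.\tag{17}$$
A good epoch can end only through Step 4. In view of (14), this forces $\sum_{n\ge n_1}\tau_n=\infty$.

Insert $x=z+\rho h$ into (12), and optimize over $h\in L\cap B[0,1]$. Since $f_l(x)\ge0$, we get
$$2\rho\|P_L(u_{l+1}-u_l)\|\le\|u_l-z\|^2-\|u_{l+1}-z\|^2+\delta_l.$$
Thus $\|u_n-z\|$ converges and $(P_Lu_n)$ has finite length. It follows that $\|P_{L^\perp}(u_n-z)\|$ converges. We show that its limit is zero.

By (17) and $\sum\tau_n=\infty$, there is a subsequence on which $\tau_n>0$ and
$$\big(\delta_n+\phi_n(u_{n+1})\big)/\tau_n\to0.$$
Fix $r\le m$. Along this subsequence, the orthonormal elements $h_{i,n}:=e_{i,n}/\tau_n$ of $\mathcal X$, $1\le i\le r$, satisfy
$$h_{i,n}(z)\to0,\qquad P_L\nabla h_{i,n}\to0,\qquad h_{i,n}(u_{n+1})\to0.$$
Since $L^\perp$ is finite dimensional, along a further subsequence
$$h_{i,n}\to\langle g_i,\cdot-z\rangle\ \text{ in }\mathcal X,\qquad g_i\in L^\perp.$$
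The limits are orthonormal, so
$$g_1,\dots,g_r\ \text{ are linearly independent vectors of }L^\perp.\tag{18}$$
Take $r=c$. Then the $g_i$ span $L^\perp$, and $\langle g_i,u_{n+1}-z\rangle\to0$ along the subsequence. Hence $\|P_{L^\perp}(u_n-z)\|$ has limit zero, and $(u_n)$ converges.

In both cases, (8) gives $\|T(u_n)-u_n\|\le2\|v_n-u_n\|\to0$. By continuity, $\hat u\in\operatorname{Fix}(T)$. $\square$

**Proof of Theorem 7.3.** By (8), $\Theta_n(u_n)\le\|\Theta_n'(u_n)\|\,\|v_n-u_n\|$ for $n\ge n_1$, so (14) proves the first claim. The second follows from
$$0\le\Theta_n(\hat u)\le\Theta_n(u_n)+\|\Theta_n'(\hat u)\|\,\|u_n-\hat u\|.\qquad\square$$

**Proof of Theorem 7.4.** Take $D$ as in (1), with $c:=\dim L^\perp<\infty$. Estimates (10)–(13) contain no constant depending on $m$, so they remain valid when $m$ changes between epochs. If there were infinitely many epochs, then eventually $m\ge c+1$. The argument of Case B would give (18) with $r=c+1$, which is impossible. Hence there is a last epoch, and Case A and the proof of Theorem 7.3 apply. $\square$

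Theorem 7 concerns exact arithmetic and gives no rate for $\|u_n-\hat u\|$. The constant $K$ is exponential in $m$, and the stability bound replaces the step-by-step monotonicity of the APSM. On the other hand, $T$ need not be strongly attracting.

## 4. Optimality of the Number of Stored Vectors

In this section the problems used have $T=I$ and half-space data
$$\Theta_n(x)=\max\{0,\langle a_n,x\rangle-b_n\},\qquad\|a_n\|=1,\tag{19}$$
with $\Theta_n'(x)=a_n$ if $\Theta_n(x)>0$, and $\Theta_n'(x)=0$ otherwise.

**[Theorem 8]** Let $m\ge1$ and $\dim\mathcal H\ge m+2$. For every $m$-vector method there are data (19), with $N_0=0$ and $\operatorname{codim}\Omega\le m+1$, on which either $(u_n)$ does not converge or $\Theta_n(u_n)\not\to0$.

Theorems 7 and 8 together give the following.

**[Corollary 9]** Let $1\le c<\dim\mathcal H$ be an integer. Consider all problems with 1-Lipschitz losses, nonexpansive $T$, and $\operatorname{codim}\Omega\le c$. There is an $m$-vector method that achieves strong convergence to a point of $\operatorname{Fix}(T)$ and $\Theta_n(u_n)\to0$ on all of them if and only if $m\ge c$. $\square$

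In particular, when $\dim\mathcal H\ge3$, no 1-vector method can replace the hyperplane in [2] by a variety of codimension two. Theorem 8 makes no claim about randomized methods, or about methods that operate on individual coordinates.

**Proof of Theorem 8.** Let $V_n$ be the span of the vectors held on entering instant $n$. Definition 2 has two consequences for the data (19).

- We have $u_n\in V_n$ and $V_{n+1}\subset V_n+\mathbb Ra_n$.
- Suppose that one orthogonal map is applied to the stored vectors and to $a_n$, while $b_n$ and the past scalars are kept. Then the new scalars are unchanged, and the new stored vectors and estimate are transformed by the same map.

Choose a subspace $\mathcal H_0\supset V_0$ of dimension $m+2$ and a unit vector $z\in\mathcal H_0\cap V_0^\perp$. Put $\mathcal Z:=\mathcal H_0\cap z^\perp$. Call the data *admissible* if, for all $n$, $a_n\in\mathcal H_0$ and $\Theta_n(z)=\Theta_n(2z)=0$. Then $\Omega\supset[z,2z]+\mathcal H_0^\perp$, so $\operatorname{codim}\Omega\le m+1$.

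Assume for a contradiction that the estimates converge and the losses vanish on all admissible data.

*Step 1: a family of admissible data.* For a subspace $U\subset\mathcal Z$ and $y\in U$, put
$$\operatorname{gr}(U,y):=\{x+\langle x,y\rangle z:x\in U\},\qquad\psi(y):=\frac{y+\|y\|^2z}{1+\|y\|^2}.$$
The projection of $z$ onto $\operatorname{gr}(U,y)$ is $\psi(y)$. Every subspace of $\operatorname{gr}(U,y)$ has the form $\operatorname{gr}(U',P_{U'}y)$ with $U'\subset U$.

A *play* is a sequence of numbers $t_n>0$. It generates data as follows. Suppose that $V_n=\operatorname{gr}(U_n,y_n)$, which holds for $n=0$ with $y_0=0$. Since $\dim U_n\le m<\dim\mathcal Z$, we can choose, by a fixed rule, a unit vector $\nu_n\in\mathcal Z\cap U_n^\perp$. Put
$$y_n':=y_n+t_n\nu_n,\qquad V_n':=\operatorname{gr}(U_n+\mathbb R\nu_n,y_n')\supset V_n.$$
Let $\pi_n$ be the point of the segment $[\psi(y_n'),2\psi(y_n')]$ nearest to $u_n$. It differs from $u_n$, because $\langle\pi_n,\nu_n\rangle>0=\langle u_n,\nu_n\rangle$. Set
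$$a_n:=\frac{u_n-\pi_n}{\|u_n-\pi_n\|}\in V_n',\qquad b_n:=\langle a_n,\pi_n\rangle.$$
For $\lambda\in[1,2]$ we have $\langle a_n,\lambda z\rangle=\langle a_n,\lambda\psi(y_n')\rangle\le b_n$, so the data are admissible. Also $\Theta_n(u_n)=\|u_n-\pi_n\|$. Since $V_{n+1}\subset V_n'$, the construction continues with
$$y_{n+1}=P_{U_{n+1}}y_n'.\tag{20}$$

Call a play *bounded* if $\|y_n'\|\le1$ for all $n$. For such a play, $u_n$ and $\pi_n$ have a common limit $\hat u$, and
$$\pi_n=\kappa_n\big(y_n'+\|y_n'\|^2z\big),\qquad\kappa_n\in[1/2,2].$$
The $\nu_n$-component gives $t_n\le2\Theta_n(u_n)$. Put $x_n:=P_{\mathcal Z}u_n$ and $\hat x:=P_{\mathcal Z}\hat u$. If $\hat x=0$, then $y_n'\to0$. Otherwise
$$y_n'=\langle\pi_n,z\rangle\,P_{\mathcal Z}\pi_n/\|P_{\mathcal Z}\pi_n\|^2$$
converges to a multiple of $\hat x$. Thus every bounded play satisfies
$$t_n\to0,\qquad y_n\to\hat y\in\mathbb R\hat x.\tag{21}$$

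*Step 2: convergence produces a path of finite length.* Let $S_n$ be the reflection equal to $-I$ on $\mathcal Z\cap U_n^\perp$ and to $I$ on its orthogonal complement. It fixes $V_n$ and $z$ pointwise. For $n\ge j$ define
$$A_n^j:=\operatorname{conv}\{S_{i_k}\cdots S_{i_1}x_j:k\ge0,\ j<i_1<\dots<i_k\le n\}\subset\mathcal Z.$$
These sets increase with $n$, lie in $B[0,\|x_j\|]$, and satisfy $S_nA_n^j=A_n^j$. By Fact 3, the points $s_n^j:=\operatorname{st}(A_n^j)$ lie in $U_n$, and $(s_n^j)_{n\ge j}$ has finite length. Denote its limit by $s^j$.

For each finite set $\alpha$ of nonnegative integers put
$$F_n^\alpha:=\operatorname{span}\{s_n^j:j\in\alpha,\ j\le n\}\subset U_n,\qquad q_n^\alpha:=P_{F_n^\alpha}y_n.$$
The point $q_n^\alpha$ depends only on $t_0,\dots,t_{n-1}$. By (20) and $\nu_n\perp U_n$,
$$q_n^\alpha=P_{F_n^\alpha}y_n',\qquad q_{n+1}^\alpha=P_{F_{n+1}^\alpha}y_n'.\tag{22}$$

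We claim:

> $(*)$ For every bounded play there is an $\alpha$ such that $(q_n^\alpha)$ has finite length and $y_n-q_n^\alpha\to0$.

Fix a bounded play. For any set $J$ of instants, let $Q_n$ be the product of the $S_i$ with $i\in J$ and $i\le n$, the indices increasing from left to right. Put $Q_{-1}:=I$. The data $(Q_na_n,b_n)$ are admissible. Since $Q_n=Q_{n-1}$ on $V_n$, induction shows that the stored vectors on these data are the images under $Q_n$ of the original ones. The estimates are therefore $Q_nu_n$. Hence $(Q_nx_n)$ converges for every $J$.

If $J\cap(j,n]=\{i_1<\dots<i_k\}$, then
$$\|Q_jx_j-Q_nx_n\|=\|S_{i_k}\cdots S_{i_1}x_j-x_n\|.$$
It follows that
$$\lim_{j\to\infty}\ \sup_{n\ge j}\ \max_{x\in A_n^j}\|x-x_n\|=0.$$
Otherwise we could choose $J$ separately on infinitely many disjoint intervals $(j,n]$ so that $(Q_nx_n)$ is not Cauchy.

Consequently $s^j\to\hat x$. By (21), the finite dimensional space $\operatorname{span}_js^j$ contains $\hat y$. Choose $\alpha$ so that $(s^j)_{j\in\alpha}$ is a basis of this space. The projection onto the span of a linearly independent list is a locally Lipschitz function of the list. Hence $(P_{F_n^\alpha})$ has finite length in operator norm, and its limit fixes $\hat y$. Together with (22), this proves $(*)$.

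*Step 3: a bounded play that violates $(*)$.* Put $\ell_n:=\|y_n\|^2$, so that $\ell_{n+1}\le\|y_n'\|^2=\ell_n+t_n^2$. Let $\Gamma\ge\|y_n'\|^2$. By (22), for $q=q_n^\alpha$ or $q=q_{n+1}^\alpha$, the vector
$$\Big(y_n'-q,\ \sqrt{\Gamma-\|y_n'\|^2}\Big)\in\mathcal Z\times\mathbb R$$
has norm $\sqrt{\Gamma-\|q\|^2}$. Therefore
$$\|q_{n+1}^\alpha-q_n^\alpha\|\ge\sqrt{\Gamma-\|q_n^\alpha\|^2}-\sqrt{\Gamma-\|q_{n+1}^\alpha\|^2}.\tag{23}$$

A *position* consists of a finite play $t_0,\dots,t_{k-1}$, with $\|y_n'\|\le1$ for $n<k$, and a *ceiling* $\Gamma\in(\ell_k,1]$. An *extension* of it is a position that continues the play to a length $l>k$, has ceiling at most $\Gamma$, and satisfies
$$\ell_l\ge\ell_k,\qquad\|y_n'\|^2<\Gamma\quad(k\le n<l).$$
Extension is transitive.

If $\varepsilon>0$ and $\ell_k+2\varepsilon^2\le\Gamma$, we can *raise* a position by playing $t_n=\varepsilon$ until the first $l$ with $\ell_l\ge\ell_k+\varepsilon^2$. Until then, $\|y_n'\|^2<\ell_k+2\varepsilon^2\le1$. Such an $l$ exists, since otherwise we would have a bounded play contradicting (21). The result, with ceiling $\ell_k+2\varepsilon^2$, is an extension.

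Call a position *$\alpha$-separated* if there is $\delta>0$ such that $\|y_l-q_l^\alpha\|\ge\delta$ at the end $l$ of each of its extensions. We show that, for every $\alpha$ and $M$, every position has an extension which is either $\alpha$-separated or gives $q^\alpha$ length greater than $M$.

Suppose that no extension is $\alpha$-separated. Choose $\varepsilon>0$ and an integer $N\ge1$ with
$$N\varepsilon/5>M,\qquad2N\varepsilon^2\le\Gamma-\ell_k.$$
Let $g$ be the current value of $\ell$. Raise the position, obtaining the ceiling $g+2\varepsilon^2$. The raised position is not $\alpha$-separated, so it has an extension, ending at some $l$, with $\|y_l-q_l^\alpha\|<\varepsilon/5$. Here $g+\varepsilon^2\le\ell_l<g+2\varepsilon^2$.

At the start of this stretch $\|q^\alpha\|^2\le g$, and at its end $\|q_l^\alpha\|^2=\ell_l-\|y_l-q_l^\alpha\|^2$. Summing (23) with $g+2\varepsilon^2$ in place of $\Gamma$ shows that the stretch adds length at least
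$$\sqrt2\,\varepsilon-\sqrt{\varepsilon^2+\varepsilon^2/25}>\varepsilon/5.$$
Restoring the ceiling $\Gamma$ gives an extension of the original position. Each stretch increases $\ell$ by less than $2\varepsilon^2$, so we can perform $N$ stretches. The length then exceeds $M$, as required.

Finally, enumerate the countably many pairs $(\alpha,M)$ with $M$ a positive integer. Start from the empty play with ceiling 1, and take such an extension for each pair in turn. This produces a bounded play. For each $\alpha$, either some position in the chain is $\alpha$-separated, so that $y_n-q_n^\alpha\not\to0$, or $(q_n^\alpha)$ has infinite length. This contradicts $(*)$. $\square$

## 5. An Example

**[Example 10]** Let $u^*\in\mathcal H$ be the system to be identified. Let $\rho>0$, and let $\mathcal N\subset\mathcal H$ be a subspace of finite dimension $c\ge1$. Neither $\rho$ nor $\mathcal N$ is known to the filter.

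At instant $n$, a finite nonempty batch of observations $d_i^{(n)}=\langle a_i^{(n)},u^*\rangle+\zeta_i^{(n)}$ arrives, with unit regressors. Given tolerances $\varepsilon_i^{(n)}\ge0$, define
$$S_i^{(n)}:=\{x:|\langle a_i^{(n)},x\rangle-d_i^{(n)}|\le\varepsilon_i^{(n)}\},\qquad\Theta_n:=\max_id(\cdot,S_i^{(n)}).$$
Each observation is of one of two kinds, and the filter is not told which.

- The tolerance has a margin, $|\zeta_i^{(n)}|\le\varepsilon_i^{(n)}-\rho$, and the regressor is arbitrary.
- Only $|\zeta_i^{(n)}|\le\varepsilon_i^{(n)}$ is assumed, and $a_i^{(n)}\in\mathcal N$. This includes exact observations with zero tolerance.

Let $T$ be the composition of the projections onto finitely many a-priori closed convex sets, each containing $B[u^*,\rho]$ or $u^*+\mathcal N^\perp$.

**[Proposition 11]** Consider Example 10.

1. Algorithm 6 with $m=c$ converges strongly to a point $\hat u\in\operatorname{Fix}(T)$, and
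$$\sum_n\max_id(u_n,S_i^{(n)})^2<\infty,\qquad\max_id(\hat u,S_i^{(n)})\to0.$$
2. The APSM can fail to converge already for $c=2$.

**Proof of Proposition 11.1.** All the hyperslabs and a-priori sets contain $u^*+(\mathcal N^\perp\cap B[0,\rho])$. Hence $\operatorname{codim}\Omega\le c$. Each $\Theta_n$ is 1-Lipschitz, so Theorems 7.2 and 7.3 apply. $\square$

**Proof of Proposition 11.2.** We use the standard spiral; compare [5, Example 2.10]. Let $\mathcal H=\mathcal N=\mathbb R^2$, $u^*=0$ and $T=I$. At instant $n$, let a single exact observation define the line through the origin at angle $\theta_n:=\sum_{l=1}^{n+1}1/l$. From $u_0=(1,0)$, the APSM with relaxation parameter 1 gives
$$u_{n+1}=\Big(\prod_{l=1}^{n+1}\cos\frac1l\Big)(\cos\theta_n,\sin\theta_n).$$
The product has a positive limit, while $\theta_n\to\infty$ with increments tending to zero. The cluster points therefore fill a circle. $\square$
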